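# Limits of Identifiability for Correlated Sources in Sparse Spatial Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—An array of $M$ sensors can locate $s>M$ sources on a grid of $N$ directions from the exact covariance matrix, if the ratio $\rho$ of the largest cross correlation to the smallest source power is small. We study how large $\rho$ can be. The sufficient condition of Pal and Vaidyanathan is shown to require $\rho=O(M/s^2)$ for every array and every support. For large $M$, with $N\le M^r$ and $M\log M\le s\le M^{2-\delta}$ ($r$ and $\delta>0$ fixed), we give an explicit linear array which identifies all but a fraction $2/M$ of the supports for $\rho$ of order $M^2/s^2$. No array identifies even one support beyond this order. If all supports must be identified and $4M\le s\le N\le M^r$, the optimal order is $M/s^2+M^2/N^2$, provided that either $N\le M^2/4$, or $N\ge s\sqrt M$ and $s\le c_rM^2/\log^2M$. When $M\ll s\ll N/\sqrt M$ and $N\le M^2/2$, this threshold equals $(1+o(1))M/(2s^2)$. Each guarantee comes with a polynomial time decoder.**

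***Keywords* — Correlated Sources, Sparse Support Recovery, Identifiability, Coprime Arrays, Khatri-Rao Product.**

## I. Introduction

In direction finding one usually needs to know where the power is, and has no use for the source waveforms. This allows an array to resolve more sources than it has sensors. On a grid of $N$ candidate directions, the output of $M$ sensors and its covariance are

$$\mathbf y=\mathbf A\mathbf x,\qquad \mathbf R=\mathbf A\mathbf P\mathbf A^H,\qquad \mathbf P=\mathrm E(\mathbf x\mathbf x^H),\tag{1}$$

where $\mathbf A\in\mathbb C^{M\times N}$ and $\mathbf x$ is supported on an unknown set $S$ of size $s$. For uncorrelated sources, $\mathbf R$ depends on the powers through the Khatri-Rao product $\mathbf A_{KR}=\mathbf A^*\odot\mathbf A$, and $s$ can be of order $M^2$ [2], [3], [4].

Pal and Vaidyanathan [1] extended this to correlated sources by treating the cross terms as noise of bounded Euclidean norm. Let $\rho$ bound the ratio of the largest cross correlation to the smallest power. Their Theorem 2 and Corollary 1 guarantee uniqueness of the support when

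$$\rho<\frac{\sigma^{min}_{2s}(\mathbf A_{KR})}{2\sqrt{s^2-s}\,\big(\sigma^{max}_s(\mathbf A)\big)^2}.\tag{2}$$

Here $\sigma_k^{min}$ and $\sigma_k^{max}$ are the smallest and largest norms of the image of a $k$-sparse unit vector. Later work established restricted isometry of centered random Khatri-Rao products [5] and robust convex recovery under Euclidean noise [6], [7]. Inserting [5] into (2) gives $\rho$ of order $M/(s^2\log(eN/s))$ for $M\le s\le cM^2/\log^2N$. This is the best uniqueness guarantee of this type known to us. Other studies of correlated sources analyze a particular estimator [8], or assume that $\mathbf P$ is close to a matrix with sparse rows [9].

In this paper we bound the largest tolerable $\rho$ from both sides, over all arrays. The answer depends on whether most supports or all supports are to be identified. In both cases the powers and correlations are chosen by an adversary who knows the array. Let $M$ be large and $s\le N\le M^r$.

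1) For most supports the optimal order is $M^2/s^2$ when $M\log M\le s\le M^{2-\delta}$, and also when $M\log M\le s\le N\le M^2/4$ (Theorem 3). It exceeds by a factor of order $M$ anything that the criterion of [1] can certify, for any matrix and even for a single support (Lemma 1).

2) For all supports, with $s\ge4M$, the optimal order is $M/s^2+M^2/N^2$ when $N\le M^2/4$, and also when $N\ge s\sqrt M$ and $s\le c_rM^2/\log^2M$ (Theorem 4). The gain over that criterion is at least of order $\log M$, and reaches order $M$ when $s$ is proportional to $N$. In part of this range we also find the exact asymptotic constant.

Several ingredients come from earlier work. Cross correlating the DFT outputs of two coprime subarrays is due to [3], and arrays with more subarrays appear in [10]. Hashing frequencies modulo several primes is used in [11]. That hashing divides the $\ell_1$ mass of a perturbation among buckets is the principle of the Count-Min sketch [12]; see [9], [13] for sketches of matrices. Our first decoder is the cover rule of group testing [14]. Our second adapts the stacking of an incoherent matrix on a restricted isometry from [15, Theorem 5], a paper which also discusses the gap between uniform and nonuniform guarantees for vectors. The converses use trace arguments for matrices close to the identity, in the manner of [16], [17].

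## II. Support Recovery under Bounded Correlation: Problem Formulation

Index the columns $\mathbf a_i$ of $\mathbf A$ by $[N]=\{0,\dots,N-1\}$. Let $\mathbf e_i$ be the standard basis vectors and $\mathbf I_T=\sum_{i\in T}\mathbf e_i\mathbf e_i^H$. For Hermitian $\mathbf X$, let $\mathrm{Supp}(\mathbf X)$ index its nonzero rows, and let $\mathrm{off}(\mathbf X)$ be $\mathbf X$ with its diagonal set to zero. Logarithms are natural and $M\ge3$. An array with fewer than $M$ sensors is padded with zero rows. We scale the lower bound on the powers to 1.

*Definition 1:* A positive semidefinite $\mathbf P$ is *$\rho$-admissible on $S$* if $\mathrm{Supp}(\mathbf P)=S$, $P_{ii}\ge1$ for $i\in S$, and $|P_{ij}|\le\rho$ for $i\ne j$.

The program in [1] relaxes the bound on the correlations to a Euclidean ball. We keep the bound as it is:

$$\min_{\mathbf X=\mathbf X^H}|\mathrm{Supp}(\mathbf X)|\quad\text{subject to}\quad\mathbf A\mathbf X\mathbf A^H=\mathbf R,\quad|X_{ij}|\le\rho\ \ (i\neq j).\qquad(P0)^\rho$$

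*Definition 2:* A set $S$ is *$\rho$-identifiable* if, whenever $\mathbf R=\mathbf A\mathbf P\mathbf A^H$ with $\mathbf P$ $\rho$-admissible on $S$, every solution of $(P0)^\rho$ has support $S$. Equivalently, no feasible $\mathbf X$ has a support $S'\ne S$ with $|S'|\le|S|$.

Given $M,N,s$, let $\rho_{all}$ be the supremum of those $\rho$ for which some $\mathbf A\in\mathbb C^{M\times N}$ makes every support of size $s$ $\rho$-identifiable. Define $\rho_{most}$ in the same way, requiring only a fraction $1-2/M$ of these supports.

Condition (2) is sufficient for identifiability in this sense. Indeed, the diagonals of $\mathbf P$ and of a competing $\mathbf X$ differ by a $2s$-sparse vector of norm at least 1. Its image under $\mathbf A_{KR}$ is a difference of two cross terms, each of norm at most $\rho\sqrt{s^2-s}\,(\sigma_s^{max}(\mathbf A))^2$.

The criterion in [1, Theorem 2] is less restrictive than (2). With the smallest permitted noise bound and $p^{min}=\min_{i\in S}P_{ii}$, it reads

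$$p^{min}\,\sigma_{2s}^{min}(\mathbf A_{KR})>2\,\|\mathbf A\,\mathrm{off}(\mathbf P)\mathbf A^H\|_F.\tag{3}$$

The following lemma shows how far any choice of matrix can take these conditions.

*Lemma 1:* Let $\mathbf A$ be arbitrary, $s\ge4$ and $0<\rho\le1$.

(a) Condition (2) implies $\rho<M/(2s\sqrt{s^2-s})$.

(b) If (3) holds for all $\rho$-admissible $\mathbf P$ on one support of size $s$, then $\rho<20M/s^2$.

(c) If this is so on every support of size $s$, and $s<N\le se^M$, then $\rho<M/\big(s(s-1)\log(N/s)\big)$.

*Proof:* Let $\alpha=\min_i\|\mathbf a_i\|_2^2$. Then $\sigma^{min}_{2s}(\mathbf A_{KR})\le\alpha$, so we may assume $\alpha>0$. Comparing spectral and Frobenius norms gives $(\sigma_s^{max}(\mathbf A))^2\ge s\alpha/M$, which proves (a).

Now take any $n$ columns and an integer $2\le k<n$ such that $\tau=\log(n/k)/(2M)\le1/2$. For $\mathbf u$ uniform on the unit sphere of $\mathbb C^M$,

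$$\Pr\big(|\mathbf u^H\mathbf a_j|^2\ge\tau\|\mathbf a_j\|_2^2\big)=(1-\tau)^{M-1}\ge e^{-2\tau M}=k/n.$$

Hence some unit vector $\mathbf u$ has $|\mathbf u^H\mathbf a_j|^2\ge\tau\alpha$ on a set $T$ of $k$ of these columns. Choose $\mathbf z$ supported on $T$ with $|z_j|=1$ and $z_j\mathbf u^H\mathbf a_j>0$ there. For $S\supseteq T$, the matrix $\mathbf P=\mathbf I_S-\rho\mathbf I_T+\rho\mathbf z\mathbf z^H$ is admissible, has $p^{min}=1$, and satisfies

$$\|\mathbf A\,\mathrm{off}(\mathbf P)\mathbf A^H\|_F\ge\mathbf u^H\mathbf A\,\mathrm{off}(\mathbf P)\mathbf A^H\mathbf u\ge\rho k(k-1)\tau\alpha.$$

Thus (3) forces $\rho<M/(k(k-1)\log(n/k))$. For (b), use the columns in the given support and $k=\lfloor s/2\rfloor$, noting that $k(k-1)\ge2s^2/25$. For (c), use all columns and $k=s$. ■

## III. Necessary Conditions for Uniqueness of the Support

Weakly correlated sources can together imitate a source which is absent. Say that $i\in T$ is *$\gamma$-represented in $T$* if $\mathbf a_i=\mathbf A\mathbf c$ for some $\mathbf c$ supported in $T\setminus\{i\}$ with $\|\mathbf c\|_\infty\le\gamma$.

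*Lemma 2:* If some $i$ is $\gamma$-represented in $S$, then $S$ is not $\rho$-identifiable for any $\rho\ge\gamma^2/2$.

*Proof:* Put $T=S\setminus\{i\}$ and $t=1+\|\mathbf c\|_2^2$. The matrices

$$\mathbf P=\mathbf e_i\mathbf e_i^H+t\mathbf I_T-\tfrac12\mathbf c\mathbf c^H,\qquad\mathbf X=t\mathbf I_T+\tfrac12\mathbf c\mathbf c^H$$

are $\rho$-admissible on $S$ and $T$ respectively. They give the same covariance because $\mathbf A\mathbf c=\mathbf a_i$. ■

We will twice use the following form of the separation theorem. Let $\mathcal K\subset\mathbb C^M$ be nonempty, compact, convex and invariant under scalars of modulus one. If $\mathbf a\notin\mathcal K$, then some $\mathbf u$ has $\mathbf u^H\mathbf a=1$ and $|\mathbf u^H\mathbf z|<1$ for all $\mathbf z\in\mathcal K$.

*Lemma 3:* For any $\mathbf A$, $T$ and $\gamma>0$, fewer than $M(1+1/\gamma)$ elements of $T$ fail to be $\gamma$-represented in $T$.

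*Proof:* Let $J$ be the set of these elements, assumed nonempty. For $i\in J$, separation gives $\mathbf u_i$ with $\mathbf u_i^H\mathbf a_i=1$ and $\sum_{j\in T\setminus\{i\}}|\mathbf u_i^H\mathbf a_j|<1/\gamma$. The matrix $(\mathbf u_i^H\mathbf a_j)_{i,j\in J}$ has trace $|J|$ and rank at most $M$. Its absolute row sums, and hence the moduli of its eigenvalues, are below $1+1/\gamma$. So $|J|<M(1+1/\gamma)$. ■

*Theorem 1:* Let $\mathbf A\in\mathbb C^{M\times N}$ be arbitrary and $M<s\le N$.

(a) No support of size $s$ is $\rho$-identifiable if

$$\rho\ge\frac{M^2}{2(s-M)^2}.\tag{4}$$

(b) Let $s<N$ and $\rho>0$, and consider any map from covariances to supports, which may depend on $\mathbf A$, $s$ and $\rho$. The fraction of supports of size $s$ on which it is correct for all $\rho$-admissible $\mathbf P$ is at most $(1+M+M/\sqrt\rho)/(s+1)$.

*Proof:* For (a), take $\gamma=M/(s-M)$, so that $M(1+1/\gamma)=s$, and apply Lemmas 3 and 2.

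For (b), let $|T|=s+1$ and $\gamma=\sqrt\rho$. If $i$ is $\gamma$-represented in $T$ by $\mathbf c$, then $\mathbf I_{T\setminus\{i\}}+\mathbf c\mathbf c^H$ is $\rho$-admissible on $T\setminus\{i\}$. Its covariance is $\mathbf A\mathbf I_T\mathbf A^H$, which does not depend on $i$. The map is therefore correct on at most one such set $T\setminus\{i\}$. By Lemma 3 it is correct on at most $1+M+M/\sqrt\rho$ of the $s+1$ subsets of $T$ of size $s$. Averaging over $T$ finishes the proof. ■

When all supports must be identified, the imitating sources can be picked from the whole grid. This gives a stronger bound for large $N$.

*Theorem 2:* Let $2M+2\le s\le N$ and $k=s-2M-1$. For every integer $m$ with $M<m\le N$,

$$\rho_{all}\le\frac{\gamma^2}{2},\qquad\text{where}\quad\gamma=\frac m{m-M}\Big(\frac mN+\frac{\sqrt M}k\Big).\tag{5}$$

*Proof:* Fix $\mathbf A$ and put $\mathcal K_i=\{\mathbf A\mathbf c:c_i=0,\ \|\mathbf c\|_\infty\le\gamma,\ \|\mathbf c\|_1\le k\gamma\}$. We first show that $\mathbf a_i\in\mathcal K_i$ for some $i$.

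Otherwise separation gives an $N\times N$ matrix $\mathbf B=(\mathbf u_i^H\mathbf a_j)$ with unit diagonal and rank at most $M$. In each row, the $k$ largest off diagonal moduli sum to less than $1/\gamma$. Write $\mathbf B=\mathbf I+\mathbf B'+\mathbf B''$, where $\mathbf B'$ holds these $k$ entries of each row. All entries of $\mathbf B''$ then have modulus below $1/(k\gamma)$. By averaging, some set $J$ of size $m$ satisfies

$$\sum_{i,j\in J}|B'_{ij}|<\frac{m(m-1)}{N(N-1)}\cdot\frac N\gamma\le\frac{m^2}{N\gamma}.$$

Let $\mathbf \Pi$ be the orthogonal projection onto the range of the principal submatrix $\mathbf B_J$. Then $\mathrm{tr}\,\mathbf \Pi=\|\mathbf \Pi\|_F^2\le M$ and $|\Pi_{ij}|\le1$. Consequently

$$m=\mathrm{tr}(\mathbf \Pi\mathbf B_J)<M+\frac{m^2}{N\gamma}+\sqrt M\,\frac m{k\gamma}=m,$$

which is impossible.

So for some $i$ we can write $\mathbf a_i=\gamma\sum_{j\ne i}t_jz_j\mathbf a_j$ with $|z_j|=1$, $0\le t_j\le1$ and $\sum_jt_j\le k$. Keep the $z_j$ fixed. The vectors $\mathbf t\in[0,1]^{N-1}$ satisfying this identity form a polytope cut out by $2M$ real equations. Take a vertex which minimizes $\sum_jt_j$. It has at most $2M$ coordinates in $(0,1)$ and at most $k$ equal to 1, hence at most $s-1$ nonzero coordinates. Thus $i$ is $\gamma$-represented in some set of size $s$, and Lemma 2 applies. ■

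## IV. Uniqueness and Recovery of Most Supports

We now attain the order in (4) with a linear array. Let $q_1,\dots,q_d$ be pairwise coprime. The $k$th subarray has sensors at $Nl/q_k$ half wavelengths, $0\le l<q_k$. All subarrays share the origin, so there are at most $1+\sum_k(q_k-1)$ sensors. Use the grid $\sin\theta_n=2n/N-1$, and write $\omega_q=e^{2\pi\sqrt{-1}/q}$. After a known phase is removed at each sensor, sensor $l$ of subarray $k$ has response $\omega_{q_k}^{ln}$ to direction $n$.

A DFT across subarray $k$ yields the sums of the $x_n$ over the residue classes modulo $q_k$. We call these classes the *bins* of that subarray. A *cell* is a pair $(b,b')$ of bins from subarrays $k<k'$, and it *contains* $n$ if both bins do. Each index lies in $d$ bins and $\binom d2$ cells. The cross correlation

$$Z_{\mathbf X}(b,b')=\sum_{n\in b}\sum_{n'\in b'}X_{nn'}$$

can be computed from $\mathbf A\mathbf X\mathbf A^H$. If $\mathbf X$ has support $S'$ and off diagonal entries bounded by $\rho$, then

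$$\Big|Z_{\mathbf X}(b,b')-\sum_{n\in b\cap b'}X_{nn}\Big|\le\rho\,|b\cap S'|\,|b'\cap S'|.\tag{6}$$

The *threshold rule* declares $n$ active if $|Z_{\mathbf P}|>1/2$ on every cell containing $n$. After the DFTs it takes $O(Nd^2)$ operations.

Uniqueness needs more than the success of this rule. A competing support may crowd into a few bins, where (6) then says nothing. The next lemma shows that it cannot crowd enough of them.

*Lemma 4:* Suppose that each bin contains at most $\lambda$ elements of $S$, that $10\rho\lambda^2<1$, and that one of the following holds:

(i) $d=2$ and $N\le q_1q_2$.

(ii) $d\ge4$ and, for every $n\in[N]$, fewer than $d^2/32$ of the cells containing $n$ contain an element of $S\setminus\{n\}$.

Then $S$ is $\rho$-identifiable, and the threshold rule returns $S$ for every $\mathbf P$ which is $\rho$-admissible on $S$.

*Proof:* By (6), $|Z_{\mathbf P}|\ge1-\rho\lambda^2$ on cells containing an element of $S$, and $|Z_{\mathbf P}|\le\rho\lambda^2$ on the others. Under (i), each cell contains at most one index, by the Chinese remainder theorem. So under either hypothesis every $n\notin S$ lies in a cell free of $S$. This proves the claim about the threshold rule.

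Suppose that $\mathbf X$ is feasible with support $S'\ne S$ and $|S'|\le|S|$. Put $U=S\setminus S'$ and $V=S'\setminus S$, so that $U\neq\emptyset$ and $|V|\le|U|$. Call a bin *light* if it contains at most $2\lambda$ elements of $V$, and a cell light if both its bins are. A light bin contains at most $3\lambda$ elements of $S'$.

Each element of $V$ lies in $d$ bins, so fewer than $d|U|/(2\lambda)$ bins are not light. Each of them contains at most $\lambda$ elements of $U$. If $d_u$ is the number of light bins containing $u$, it follows that

$$\sum_{u\in U}d_u>\frac{d|U|}2.\tag{7}$$

We claim that some light cell contains an element of $U$ and no element of $S'$. Under (i), (7) gives a $u$ with $d_u=2$, and its cell has this property.

Under (ii), consider the light cells which contain an element of $U$ and no other element of $S$. By (ii), (7) and convexity, their number exceeds

$$\sum_{u\in U}\Big[\binom{d_u}2-\frac{d^2}{32}\Big]\ge|U|\Big[\frac{d(d-2)}8-\frac{d^2}{32}\Big]\ge\frac{|U|d^2}{32}.$$

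By (ii) again, each $v\in V$ lies in fewer than $d^2/32$ of these cells. Since $|V|\le|U|$, one of them contains no element of $V$, and hence none of $S'$. This proves the claim.

On that cell, (6) gives $|Z_{\mathbf X}|\le9\rho\lambda^2<1-\rho\lambda^2\le|Z_{\mathbf P}|$. This contradicts $\mathbf A\mathbf X\mathbf A^H=\mathbf A\mathbf P\mathbf A^H$. ■

*Theorem 3:* For each integer $r\ge2$ there are $c_r>0$ and $M_r$ such that the following holds for $M\ge M_r$ and $M\log M\le s\le N\le M^r$.

(a) If $s\le c_rM^2/\log M$, then

$$\frac{c_r}{\Lambda}\,\frac{M^2}{s^2}\le\rho_{most}\le\frac{M^2}{2(s-M)^2},\qquad\Lambda=\frac{\log M}{\log\big(M^2/(s\log M)\big)}.\tag{8}$$

(b) If $N\le M^2/4$, the two inequalities hold with $\Lambda$ replaced by 1 and no further restriction on $s$.

The lower bounds are attained by explicit linear arrays, on which the threshold rule recovers a fraction at least $1-2/M$ of the supports.

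*Proof:* The upper bound is Theorem 1(a). For the lower bounds, let $S$ be a uniformly random set of size $s$. For $D\subseteq[N]$ and an integer $t\ge1$,

$$\Pr(|S\cap D|\ge t)\le\binom{|D|}t\Big(\frac sN\Big)^t\le\Big(\frac{e|D|s}{Nt}\Big)^t.\tag{9}$$

*The arrays.* For (b), take $d=2$, $q=\lfloor M/2\rfloor$, $q_1=q$ and $q_2=q+1$. This uses $2q\le M$ sensors, and $q_1q_2\ge\lfloor M^2/4\rfloor\ge N$. So (i) holds.

For (a), put $\xi=M^2/(s\log M)$. Then $1/c_r\le\xi\le M$, and $1\le\Lambda\le\log M$ if $c_r\le1/e$. Set

$$d=\Big\lceil\sqrt{32r^2(r+1)\Lambda}\,\Big\rceil,\qquad q=\Big\lfloor\frac M{2d}\Big\rfloor,$$

so that $d\ge4$ and $d^2\le64r^3\Lambda$. For large $M$ we have $q^{r+1}\ge N$, and the interval $(q,2q]$ contains at least $d$ primes by the prime number theorem. Let $q_1,\dots,q_d$ be the first $d$ of them. This uses at most $2dq\le M$ sensors. In both cases $M/(3d)\le q\le M/2$.

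*The bins.* In both cases there are at most $M+1$ bins, each of size at most $2N/q$. Take $\lambda=\lceil15s/q\rceil$, so that

$$30\log M\le\lambda\le48ds/M.$$

By (9), a given bin contains more than $\lambda$ elements of $S$ with probability at most $(2e/15)^\lambda\le e^{-\lambda}$. Hence all bins obey the bound $\lambda$, except with probability at most $1/M$. Lemma 4 now proves (b).

*The cells.* It remains to verify (ii) in case (a). Fix $n$, and let $D_n$ consist of the other indices which share a cell with $n$. A cell containing $n$ contains at most $N/q^2$ other indices, so $|D_n|\le d^2N/(2q^2)$. Put $t=\lceil d^2/(16r^2)\rceil\ge2(r+1)\Lambda$. If $c_r$ is small enough, then

$$\frac{e|D_n|s}{Nt}\le\frac{8er^2s}{q^2}\le\frac{72er^2d^2s}{M^2}\le\frac{4608\,e\,r^5}{\xi}\le\xi^{-1/2}.$$

By (9), $\Pr(|S\cap D_n|\ge t)\le\xi^{-(r+1)\Lambda}=M^{-r-1}$. So, except with probability at most $1/M$, we have $|S\cap D_n|\le t-1$ for every $n$.

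Two distinct indices share at most $r$ bins, because any $r+1$ of the primes have product greater than $N$. They therefore share fewer than $r^2/2$ cells. Thus at most $(t-1)r^2/2<d^2/32$ of the cells containing $n$ contain an element of $S\setminus\{n\}$, which is (ii). Since $\lambda^2\le48^2\cdot64\,r^3\Lambda s^2/M^2$, Lemma 4 gives (8) for small enough $c_r$. ■

*Remarks:*

1) **Optimal order**: If $s\le M^{2-\delta}$ for a fixed $\delta>0$, then $\Lambda\le2/\delta$ for large $M$, and $\rho_{most}=\Theta(M^2/s^2)$. In the rest of the range of (a), the two bounds differ by a factor $O(\log M)$. By Theorem 1(b), revealing $s<N$ to the decoder does not allow $\rho$ of larger order than $M^2/s^2$.

2) **Role of randomness**: The array is deterministic. On each support that satisfies Lemma 4, recovery holds simultaneously for all admissible powers and correlations, with no bound on the dynamic range.

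The result can also be read as a count of sources at a given level of correlation.

*Corollary 1:* Fix $0<\beta<2$ and an integer $r\ge2$, and let $\rho=M^{-\beta}$ and $M^2\le N\le M^r$. As $M\to\infty$, the largest $s$ for which some array makes a fraction $1-2/M$ of the supports $\rho$-identifiable is $\Theta(M^{1+\beta/2})$. Criterion (3) can hold for all admissible $\mathbf P$ on a support only if $s=O(M^{(1+\beta)/2})$.

*Proof:* Apply Theorem 3(a) with $s$ a small constant multiple of $M^{1+\beta/2}$, together with Theorem 1(a) and Lemma 1(b). ■

## V. Uniqueness and Recovery of All Supports

Let $\mathcal X$ be the set of Hermitian matrices with support size at most $s$ and off diagonal entries bounded by $\rho$. Suppose that a vector $\tilde{\mathbf x}$, computed from $\mathbf A\mathbf X\mathbf A^H$ alone, satisfies

$$|\tilde x_i-X_{ii}|<1/2\quad\text{for all }i\in[N]\text{ and all }\mathbf X\in\mathcal X.\tag{10}$$

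If $\mathbf P$ is admissible on $S$ with $|S|=s$, then $S=\{i:|\tilde x_i|>1/2\}$. Moreover, any feasible $\mathbf X\in\mathcal X$ has $|X_{ii}-P_{ii}|<1$, so its support contains $S$ and must equal $S$. Thus (10) makes every support of size $s$ identifiable. We give two ways to obtain it.

*Lemma 5:* Let $N\le M^2/4$ and $q=\lfloor M/2\rfloor$. The array of Theorem 3(b) admits an estimate satisfying (10) if $2\rho\lceil N/q\rceil^2<1$.

*Proof:* Let $\tilde x_n$ be the value of $Z_{\mathbf X}$ on the cell containing $n$. That cell contains no other index, and each bin has size at most $\lceil N/q\rceil$. Apply (6). ■

The second construction uses four known results. Below, $K$ is a sufficiently large absolute constant, $2\le s\le N$, and $\mathbf G$ is an $m\times N$ matrix of independent random signs with columns $\mathbf g_i$.

- **(F1)** [5, Theorem 5]. Let $\mathbf \Phi$ have columns $\mathrm{vec}(\mathbf g_i\mathbf g_i^T-\mathbf I)/m$. If $m^2\ge Ks\log^2N$, then with probability at least $3/4$, $\frac23\|\mathbf v\|_2^2\le\|\mathbf \Phi\mathbf v\|_2^2\le\frac43\|\mathbf v\|_2^2$ for all real $2s$-sparse $\mathbf v$. (That theorem assumes $N\ge m^2$. The other case follows by adding columns.)
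- **(F2)** [18, Theorem 4.4.5], with a union bound. If $m\le s$ and $N\ge3$, then with probability at least $3/4$, every submatrix of $s$ columns of $\mathbf G$ has squared spectral norm at most $Ks\log N$.
- **(F3)** [19]. Suppose that $\mathbf \Phi$ satisfies the inequalities in (F1), $\mathbf x$ is real and $s$-sparse, and $\|\mathbf w-\mathbf \Phi\mathbf x\|_2\le\eta$. Then any minimizer $\mathbf x^\sharp$ of $\|\mathbf v\|_1$ subject to $\|\mathbf w-\mathbf \Phi\mathbf v\|_2\le\eta$ has $\|\mathbf x^\sharp-\mathbf x\|_2\le K\eta$.
- **(F4)** Weil's bound [20, Theorem 5.38]. Let $q$ be prime and $2\le\nu<q$. Let $\phi$ range over the polynomials over $\mathbb F_q$ of degree at most $\nu$ with $\phi(0)=0$. The $q^\nu$ unit vectors $q^{-1/2}(\omega_q^{\phi(l)})_{l\in\mathbb F_q}$ have pairwise inner products of modulus at most $(\nu-1)/\sqrt q$.

*Lemma 6:* Let $\mathbf F$ have $N\ge3$ unit columns $\mathbf f_i$ with $|\mathbf f_i^H\mathbf f_j|\le\mu$ for $i\ne j$. Let $m\le s\le N$ and $m^2\ge Ks\log^2N$, and fix a $\mathbf G$ satisfying the conclusions of (F1) and (F2). Form $\mathbf A$ by stacking $\mathbf F$ on $\mathbf G$. There is an absolute constant $K'$ such that a polynomial time estimate satisfies (10) whenever

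$$2\rho\Big[2s\mu+s^2\mu^2\Big(1+K'\frac{\sqrt s\log N}{m}\Big)\Big]<1.\tag{11}$$

*Proof:* Let $\mathbf X\in\mathcal X$ have diagonal $\mathbf x$, and put $\mathbf Q=\mathrm{off}(\mathbf X)$, so that $\|\mathbf Q\|_F\le\rho s$. We observe the blocks $\mathbf F\mathbf X\mathbf F^H$ and $\mathbf G\mathbf X\mathbf G^T$.

Let $\mathbf w=\mathrm{Re}\,\mathrm{vec}(\mathrm{off}(\mathbf G\mathbf X\mathbf G^T))/m$. Since $\mathrm{off}(\mathbf g_i\mathbf g_i^T)=\mathbf g_i\mathbf g_i^T-\mathbf I$, (F2) gives

$$\|\mathbf w-\mathbf \Phi\mathbf x\|_2\le\frac{\|\mathbf G\mathbf Q\mathbf G^T\|_F}m\le\eta,\qquad\eta=\frac{K\rho s^2\log N}m.$$

Compute $\mathbf x^\sharp$ as in (F3), and keep its $s$ entries of largest modulus to get $\hat{\mathbf x}$. Then $\|\hat{\mathbf x}-\mathbf x^\sharp\|_2\le\|\mathbf x-\mathbf x^\sharp\|_2\le K\eta$. Since $\hat{\mathbf x}-\mathbf x$ is $2s$-sparse, $\|\hat{\mathbf x}-\mathbf x\|_1\le2K\sqrt{2s}\,\eta$.

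We use this coarse estimate only to cancel leakage in the other block. With $h_{ij}=\mathbf f_i^H\mathbf f_j$, define

$$\tilde x_i=\mathbf f_i^H(\mathbf F\mathbf X\mathbf F^H)\mathbf f_i-\sum_{j\ne i}|h_{ij}|^2\hat x_j.$$

Expanding the first term gives

$$\tilde x_i-x_i=\sum_{j\ne i}|h_{ij}|^2(x_j-\hat x_j)+\sum_{j\ne l}h_{ij}Q_{jl}h_{il}^*.$$

The first sum has modulus at most $2K\sqrt{2s}\,\mu^2\eta$. In the second, the terms with $j=i$ or $l=i$ contribute at most $2s\mu\rho$, and the others at most $s^2\mu^2\rho$. Taking $K'=2\sqrt2K^2$, we see that (11) implies (10). ■

*Theorem 4:* For each integer $r\ge2$ there are $c_r>0$ and $M_r$ such that (a) and (b) hold for $M\ge M_r$ and $4M\le s\le N\le M^r$.

(a) If $s\le c_rM^2/\log^2M$, then $\rho_{all}\ge c_rM/s^2$.

(b) Suppose that either $N\le M^2/4$, or $N\ge s\sqrt M$ and $s\le c_rM^2/\log^2M$. Then

$$\frac{c_r}2\Big(\frac M{s^2}+\frac{M^2}{N^2}\Big)\le\rho_{all}\le64\Big(\frac M{s^2}+\frac{M^2}{N^2}\Big).\tag{12}$$

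The upper bound holds without either assumption.

(c) If $M\to\infty$, $s/M\to\infty$, $N/(s\sqrt M)\to\infty$ and $N\le M^2/2$, then

$$\rho_{all}=(1+o(1))\frac M{2s^2}.\tag{13}$$

All the lower bounds are attained with polynomial time decoders.

*Proof:* (a) Take $m=\lfloor M/2\rfloor$, a prime $q\in[M/4,M/2]$ and $\nu=r+1$. For large $M$ we have $q^\nu\ge N$, so (F4) supplies $\mathbf F$ with $q$ rows and $\mu=2r/\sqrt M$. For small $c_r$ we have $m^2\ge Ks\log^2N$. The bracket in (11) is then at most $s^2/M$ times a constant depending on $r$, and Lemma 6 applies.

(b) In Theorem 2 take $m=2M$ and note that $k\ge s/4$. Then $\gamma\le4M/N+8\sqrt M/s$, which gives the upper bound.

For the lower bound, we may assume $c_r\le1/32$. It suffices to show that $\rho_{all}$ is at least $c_r$ times the larger of the two terms. Under the second assumption the larger term is $M/s^2$, and (a) applies. If $N\le M^2/4$, Lemma 5 gives $\rho_{all}\ge M^2/(32N^2)$, because $\lceil N/\lfloor M/2\rfloor\rceil\le4N/M$. If in this case $M/s^2$ is the larger term, then $s\le N/\sqrt M\le M^{3/2}$, so (a) applies for large $M$.

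(c) For the upper bound, put $L=N/(s\sqrt M)$ and take $m=\lceil M\sqrt L\,\rceil$ in Theorem 2. Then $m/M\to\infty$, $m/N=o(\sqrt M/s)$ and $k/s\to1$. Hence $\gamma=(1+o(1))\sqrt M/s$.

For the lower bound, take $m=\lceil M^{0.9}\rceil$ in Lemma 6. Eventually $s\le M^{3/2}$, so $\sqrt s\log N/m\to0$. Let $q$ be the largest prime not exceeding $M-m$. Then $q/M\to1$, and eventually $q^2\ge N$. So (F4) with $\nu=2$ gives $\mu=q^{-1/2}$. Since $s\mu\to\infty$, the bracket in (11) equals $(1+o(1))s^2/M$. ■

*Remarks:*

1) **Gain over the Euclidean criterion**: In the ranges of (b), Lemma 1 shows that $\rho_{all}$ exceeds the best level that (3) can certify for all supports, with any matrix, by a factor at least of order $(1+Ms^2/N^2)\log(eN/s)$. This factor is never below order $\log M$.

2) **Most supports against all supports**: If $M\log M\le s\le M^{2-\delta}$ and $s\sqrt M\le N\le M^r$, then $\rho_{most}/\rho_{all}=\Theta(M)$. In this range the exceptional supports in Theorem 3 cannot be removed.

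3) **Type of matrix**: The matrix in Lemma 6 is partly random, and we do not claim that it is the manifold of a linear array.

## VI. Numerical Example

Table I evaluates the bounds proved above for $N=M^2/4$ and $s=N/2$; no simulation is involved. The guarantee of Lemma 5 holds for every support. It exceeds the ceiling on (2) by a factor of about $M/16$. The ratio of the limit (4) to this guarantee tends to 16.

TABLE I
Bounds on the tolerable ratio $\rho$

| $M$ | Ceiling on (2), any matrix | Guaranteed by Lemma 5 | Limit (4), any matrix |
|---|---|---|---|
| 40 | $5.0\times10^{-4}$ | $1.25\times10^{-3}$ | $3.1\times10^{-2}$ |
| 200 | $4.0\times10^{-6}$ | $5.0\times10^{-5}$ | $8.7\times10^{-4}$ |
| 1000 | $3.2\times10^{-8}$ | $2.0\times10^{-6}$ | $3.3\times10^{-5}$ |

## VII. Conclusion

We examined how much cross correlation is compatible with identifying more sources than sensors, for sources on a grid and an exactly known covariance. Treating the cross terms as Euclidean noise, as in (3), limits the tolerance to order $M/s^2$. In the ranges stated above, the optimal order is $M^2/s^2$ for most supports, attained by a union of coprime subarrays, and $M/s^2+M^2/N^2$ for all supports.

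Some ranges remain open. For most supports, a factor of at most order $\log M$ separates the bounds in (8) when $s=M^{2-o(1)}$ and $N>M^2/4$. For all supports, the order is not determined when $M^2\ll N\ll s\sqrt M$. We also do not determine either threshold for $s$ outside the ranges of Theorems 3 and 4.
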